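\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\agr}{\mathrm{agr}}

\begin{document}

\title{\textbf{Conditionally Optimal RIP-Based Bounds for Structured Sparse Recovery with a Model Projection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In model-based compressed sensing, the support of a signal lies in a member of a prescribed family of index sets, and hard thresholding is replaced by projection onto this model. Let $\delta_t$ be the restricted isometry constant of the sensing matrix on unions of $t$ members of the family. The golden-ratio analysis of iterative hard thresholding gives recovery in every such model when $\delta_3<0.618$. This paper asks how far a bound that is valid for all models can be raised by any efficient algorithm. For an integer $t\ge2$, let
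$$\delta_t^*=\frac{t^t-(t-1)^{t-1}}{t^t+(t-1)^{t-1}},$$
so that $\delta_2^*=3/5$, $\delta_3^*=23/31$ and $\delta_4^*=229/283$. For every fixed $\delta<\delta_t^*$ and every model with a polynomial-time projection, we show that $\delta_t\le\delta$ guarantees exact and stable recovery in polynomial time. For every fixed $\delta>\delta_t^*$, we show that no polynomial-time algorithm recovers exactly in all such models, unless NP has randomized quasi-polynomial-time algorithms. The recovery guarantee extends, with a smaller bound, to projections that capture only a constant fraction of the optimal energy.
\end{abstract}

\section{Introduction}\label{section1}

Compressed sensing seeks to reconstruct a signal $x\in\mathbb{R}^n$ from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix and $\nu$ is an error. In applications, one often knows more about $x$ than the number of its nonzero entries. They may form a subtree of a wavelet tree, or lie in a few overlapping groups. Model-based compressed sensing \cite{BCDH} describes this knowledge by a family $\F$ of subsets of $\{1,\dots,n\}$. We call $x$ \emph{$\F$-sparse} if its support is contained in a member of $\F$. The recovery model is then
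$$\min_z\{\|Az-y\|_2^2:\ z\text{ is $\F$-sparse}\}.$$

Guarantees for this model are usually stated through the restricted isometry property (RIP) \cite{CT,BCDH}. For an integer $t\ge 2$, let $\delta_t$ be the smallest $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
whenever $v$ is supported in a union of $t$ members of $\F$. If $\F$ consists of all sets of size $k$, this is the usual constant $\delta_{tk}$.

The basic algorithms are the model-based versions of iterative hard thresholding (IHT) \cite{BD} and compressive sampling matching pursuit (CoSaMP) \cite{NT}. They use the projection $\mathcal{H}_\F(z)$, which keeps the entries of $z$ on a member of $\F$ of largest energy. More generally, for $0<c\le1$, a \emph{$c$-approximate projection} is a routine $\mathcal{O}$ that takes weights $w\ge0$ and returns $T\in\F$ with
\begin{equation}\label{oracle}
\sum_{i\in T}w_i\ge c\sum_{i\in S}w_i\quad\text{for all }S\in\F.
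\end{equation}
The case $c=1$ is equivalent to computing $\mathcal{H}_\F$.

The method studied here replaces the current support by a fractional mask $p\in[0,1]^n$. To state it, write $\one_S$ for the indicator vector of $S$, $\one$ for the all-ones vector, and $\circ$ for the entrywise product. Minima of vectors are entrywise. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The parameters $\lambda,\beta,C_0$ are specified in (\ref{param}).

\begin{algorithm}[H]
\caption{Fractional Thresholding Pursuit (FTP)}
Input: $A$, $y$, and a $c$-approximate projection $\mathcal{O}$.
\begin{itemize}
\item[S1] Set $u=q=0$, $\alpha=c^2\beta^2/(4n)$, $B=3\sqrt n\,\lambda^2\|y\|_2^2$ and $J=\lceil n/(2\alpha\beta^2)\rceil$.
\item[S2] Repeat $J$ times:
\begin{align}
&p=\min\{u,q/c\},\qquad w=u-p,\qquad T=\mathcal{O}(w),\tag{F1}\\
&z\in\arg\min_{z}\Big\{\sum_i\frac{(1-p_i)z_i^2}{p_i}+\lambda\|y-Az\|_2^2\Big\},\tag{F2}\\
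&g=\lambda A^T(y-Az),\qquad \omega=g\circ(g+z)/B,\tag{F3}\\
&u\leftarrow\min\{\one,\,u+\alpha(\beta\omega-w)\},\qquad q\leftarrow q+\alpha(\one_T-q).\tag{F4}
\end{align}
\end{itemize}
Output: the average $\bar z$ of the $J$ vectors $z$.
\end{algorithm}

When $p$ is an indicator vector, (F2) is the least-squares step familiar from CoSaMP. Geometric convergence is obtained by restarting on the residual.

\begin{algorithm}[H]
\caption{Restarted FTP}
Input: $A$, $y$, $\mathcal{O}$, and a bound $\epsilon\ge\|\nu\|_2$.
\begin{itemize}
\item[S1] Set $x^0=0$.
\item[S2] For $j=0,1,\dots$, let $\bar z$ be the output of FTP on $y-Ax^j$, and set
$$\hat x^j=x^j+\bar z,\qquad \tau_j=\frac{\|y-Ax^j\|_2}{6\sqrt n}+C_0\epsilon,\qquad
x^{j+1}=x^j+\bar z\circ\one_{\{i:\,|\bar z_i|>\tau_j\}}.$$
\end{itemize}
Output: the estimates $\hat x^j$.
\end{algorithm}

Baraniuk, Cevher, Duarte and Hegde \cite{BCDH} analyzed model-based CoSaMP under $\delta_4\le0.1$. Blumensath \cite{B11} treated general unions of subspaces under a condition equivalent to $\delta_2<1/5$. The argument of Garg and Khandekar \cite{GK}, which applies to any exact projection, gives $\delta_2<1/3$. For ordinary sparsity, Zhao and Luo \cite{ZL} proved the bounds $\delta_{3k}<(\sqrt5-1)/2$ for IHT and $\delta_{4k}<0.5102$ for CoSaMP. Their tool, which also follows from work of Shen and Li \cite{SL}, is that hard thresholding increases the distance to a sparse vector by at most the golden ratio. Their proof compares the thresholded vector only with the restriction of $z$ to the true support. It therefore applies to every family $\F$, and gives $\delta_3<(\sqrt5-1)/2$ for model-based IHT. Approximate projections were handled by Hegde, Indyk and Schmidt \cite{HIS}. Besides (\ref{oracle}), their method needs a second routine that approximately minimizes the discarded energy.

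Zhao and Luo asked for the tightest RIP-based bound of a given algorithm. Traonmilin, Aujol and Guennec \cite{TAG} asked which projected gradient method is best for a given model. For ordinary sparsity, $\ell_1$-minimization has the sharp bound $\delta_{tk}<\sqrt{1-1/t}$ \cite{CZ}, and convex programs reach $\delta_2<1/\sqrt2$ in some models with disjoint groups \cite{TG}. On the side of hardness, Lin, Mirrokni and Woodruff \cite{LMW} used a small-set expansion hypothesis to determine the exponent of the restricted condition number in sparse least squares. These results concern particular methods, particular models, or orders of growth. Since exhaustive search succeeds whenever $\delta_2<1$, the underlying question is which bounds can be attained efficiently.

We answer this question for the class of all structured sparsity models. Put
$$\kappa_t=\frac{t^t}{(t-1)^{t-1}},\qquad \delta_t^*=\frac{\kappa_t-1}{\kappa_t+1},$$
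and fix $t$ and $\delta$.
\begin{itemize}
\item If $\delta<\delta_t^*$, then Algorithm 2 recovers every $\F$-sparse signal under $\delta_t\le\delta$, using polynomially many exact projections and arithmetic operations. With a $c$-approximate projection, the condition becomes $(1+\delta)/(1-\delta)<c\kappa_t$, and no second routine is needed (Theorem \ref{Thm-A}).
\item If $\delta>\delta_t^*$, then no polynomial-time algorithm achieves exact recovery under $\delta_t\le\delta$, unless NP has randomized quasi-polynomial-time algorithms. This holds already for a class of models whose projection is a scan through explicit lists (Theorem \ref{Thm-B}).
\end{itemize}
The table compares these bounds with the best ones we know to be valid for every model with an exact projection.

\begin{center}
\begin{tabular}{|c||c|c|}
\hline
Order & From existing arguments & New, conditionally optimal\\
\hline
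$2$ & $\delta_2<1/3$ & $\delta_2<3/5$\\
\hline
$3$ & $\delta_3<0.618$ & $\delta_3<23/31\approx0.742$\\
\hline
$4$ & $\delta_4<0.618$ & $\delta_4<229/283\approx0.809$\\
\hline
\end{tabular}
\end{center}

The optimality refers to the class of models as a whole. A particular model may allow a larger bound, as ordinary sparsity does. The polynomial in our running time has a high degree, so the algorithm serves to locate the threshold and is not proposed for practical use.

Section \ref{section2} proves a null space inequality with the sharp constant $\kappa_t$ and derives the recovery guarantee from it. Section \ref{section3} proves the matching hardness result.

\section{RIP bound for fractional thresholding pursuit}\label{section2}

From now on $\|\cdot\|$ is the Euclidean norm, $\overline S$ is the complement of $S$, and $x_S=x\circ\one_S$. Let $P(\F)$ be the convex hull of the vectors $\one_T$, where $T$ ranges over all subsets of members of $\F$. If $0\le p\le q$ and $q\in P(\F)$, then $p\in P(\F)$. In this section we assume that every index lies in some member of $\F$. Any other index can be detected by one call of $\mathcal{O}$, and its column deleted.

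The constant $\kappa_t$ enters through the following scalar fact.

\begin{Lem}\label{Lem-scalar}
Let $N=t-1\ge1$, $0<p<1$ and $r=p/(1-p)$. There are numbers $a_j=a_j(p)$, $0\le j\le N$, such that
$$a_0=a_1,\qquad \sum_{j=0}^Na_j=1,\qquad \sum_{j=0}^N\frac{a_j^2}{\binom Nj r^j}\le\frac1{\kappa_tp}.$$
\end{Lem}

\emph{Proof.} Put $s=Nr$ and
$$Z=\frac{4s}{1+s}+\sum_{j=2}^N\binom Njr^j=(1+r)^N-\frac{(1-s)^2}{1+s}.$$
Take $a_0=a_1=2s/((1+s)Z)$ and $a_j=\binom Njr^j/Z$ for $j\ge2$. These numbers sum to one, and the last sum in the lemma equals $1/Z$. It remains to show that $Z\ge\kappa_tp$.

The function $\psi(s)=(1+s/N)^{N+1}$ satisfies $\psi(1)=\psi'(1)=\kappa_t/N$. By Taylor's formula,
$$\psi(s)-\frac{\kappa_ts}{N}=(s-1)^2\int_0^1(1-\theta)\,\psi''(1+\theta(s-1))\,d\theta.$$
The integral is nondecreasing in $s\ge0$, and it equals one at $s=0$. Hence $(1+r)^{N+1}-\kappa_tr\ge(1-s)^2$. Dividing by $1+r$, which is at most $1+s$, gives $Z\ge\kappa_tp$. \hfill$\Box$

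\vskip 0.1in
The next inequality is the main tool of this section. As in \cite{CZ}, the proof applies the RIP to a random family of sparse vectors. The family is built here from an orthogonal decomposition of Hoeffding type \cite{H48}.

\begin{Lem}\label{Lem-key}
Suppose that $\delta_t\le\delta$, where $0<\delta<1$, and put $\kappa=(1+\delta)/(1-\delta)$. For all $S\in\F$, $p\in P(\F)$ and $h\in\mathbb{R}^n$,
\begin{equation}\label{NSP}
\|h\|\le\Big(\frac{\kappa}{\kappa_t}\sum_{i\notin S}\frac{h_i^2}{p_i}\Big)^{1/2}+\frac{2\|Ah\|}{\sqrt{1-\delta}}.
\end{equation}
\end{Lem}

\emph{Proof.} Let $I=\{i\notin S:h_i\ne0\}$. We may assume that $p_i>0$ on $I$. By scaling $p$ and passing to a limit, we may also assume that all $p_i<1$. Let $N=t-1$, and let $T_1,\dots,T_N$ be independent, identically distributed random subsets of members of $\F$ with $\E\one_{T_l}=p$. The RIP applies to vectors supported in $U=S\cup T_1\cup\dots\cup T_N$.

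For $i\in I$, put $\xi_i^l=1-(\one_{T_l})_i/p_i$. This variable has mean zero and variance $(1-p_i)/p_i$. For $L\subseteq\{1,\dots,N\}$ with $|L|=j$, define a random vector $e^L$ supported in $I$ by
$$e_i^L=h_i\,a_j(p_i)\binom Nj^{-1}\prod_{l\in L}\xi_i^l .$$
Set $e^{(j)}=\sum_{|L|=j}e^L$, $e=\sum_{j=0}^Ne^{(j)}$ and $v=h-e$. The vector $e^{(0)}$ is deterministic. By independence, $\E e^L=0$ for $L\neq\emptyset$, and $\E\,e^L(e^{L'})^T=0$ for $L\ne L'$. Lemma \ref{Lem-scalar} therefore gives
\begin{equation}\label{esmall}
\E\|e\|^2\le\frac1{\kappa_t}\sum_{i\notin S}\frac{h_i^2}{p_i}.
\end{equation}
If $i\in I\setminus U$, then all $\xi_i^l=1$, so $e_i^{(j)}=a_j(p_i)h_i$. Since $\sum_ja_j=1$ and $a_0=a_1$, both $v$ and $e^{(0)}-e^{(1)}$ are supported in $U$.

Consider the quadratic form $Q(b)=(1+\delta)\|b\|^2-\|Ab\|^2$. We claim that $\E Q(e^L)\ge0$ for $L\ne\emptyset$. Choose $l\in L$, and let $\xi'$ be defined like $\xi^l$ from a further independent copy $T'$ of $T_l$. Replacing $\xi^l$ by $(\xi^l-\xi')/\sqrt2$ does not change the second moment matrix of $e^L$. The resulting vector is supported in $T_l\cup T'$, where $Q$ is nonnegative. This proves the claim, and hence $\E Q(e^{(j)})\ge0$ for $j\ge1$.

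Now compare $f=e-h/\kappa$ with
\begin{align*}
f'&=(1-1/\kappa)(e^{(0)}-e^{(1)})-v/\kappa\\
&=(e^{(0)}-h/\kappa)+(2/\kappa-1)e^{(1)}+\frac1\kappa\sum_{j\ge2}e^{(j)}.
\end{align*}
They have the same mean. For $j\ge1$, the coefficient of $e^{(j)}$ is one in $f$, and at most one in absolute value in $f'$. Cross terms vanish in expectation, so $\E Q(f)\ge\E Q(f')$. Since $f'$ is supported in $U$, it follows that $\E Q(f)\ge0$.

Write $\|\cdot\|_*=(\E\|\cdot\|^2)^{1/2}$. We have shown that $\|Af\|_*\le\sqrt{1+\delta}\,\|f\|_*$. Applying the lower RIP bound to $v=(1-1/\kappa)h-f$ yields
\begin{equation}\label{vf}
\|v\|_*-\sqrt\kappa\,\|f\|_*\le(1-1/\kappa)\frac{\|Ah\|}{\sqrt{1-\delta}}.
\end{equation}
Expanding the squares also shows that
\begin{equation}\label{ident}
\|v\|_*^2-\kappa\|f\|_*^2=(1-1/\kappa)\big(\|h\|^2-\kappa\|e\|_*^2\big).
\end{equation}
If $\|h\|\le\sqrt\kappa\,\|e\|_*$, then (\ref{NSP}) follows from (\ref{esmall}). Otherwise (\ref{ident}) is positive, so
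$$\|v\|_*+\sqrt\kappa\,\|f\|_*\le2\|v\|_*\le2\big(\|h\|+\sqrt\kappa\,\|e\|_*\big).$$
Multiplying this by (\ref{vf}) and using (\ref{ident}) gives $\|h\|-\sqrt\kappa\,\|e\|_*\le2\|Ah\|/\sqrt{1-\delta}$. Together with (\ref{esmall}), this proves the lemma. \hfill$\Box$

\vskip 0.1in
\begin{Exam}\label{Exam}[Tightness of (\ref{NSP})]
Index the coordinates by the $k$-element subsets of $\{1,\dots,tk\}$. Let $S_j$ consist of the subsets that contain $j$, and let $\F=\{S_1,\dots,S_{tk}\}$. Then $p=\one/t\in P(\F)$. For $S=S_1$ and $h=\one_S-p$, we have $\|h\|^2=\sum_{i\notin S}h_i^2/p_i$.

As $k\to\infty$, the fraction of $\|h\|^2$ outside a union of $t$ distinct members tends to $t^{-1}(1-1/t)^{t-1}=1/\kappa_t$ if $S_1$ is among them. Otherwise it tends to $(1-1/t)^t\ge1/\kappa_t$. Thus a suitable multiple $A$ of the orthogonal projector onto $h^\perp$ has $Ah=0$ and $\kappa\to\kappa_t$. The constant $\kappa_t$ in (\ref{NSP}) cannot be increased.
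\end{Exam}

\vskip 0.1in
We turn to the algorithm. Least squares with a fractional mask appears in Boolean relaxations of sparse regression \cite{PWE}, and Axiotis and Sviridenko \cite{AS22} learn regularization weights within IHT. The update (F4) is a form of online gradient ascent \cite{Z03}, adapted to an approximation routine in the spirit of \cite{KKL}. Its direction $\omega$ is chosen to fit Lemma \ref{Lem-key}.

For the next two lemmas, assume that $\delta_t\le\delta$ and $\kappa<c\kappa_t$, and that $y=Ax+\nu$ with $x$ supported in $S\in\F$. Set
\begin{equation}\label{param}
\rho=\Big(\frac{\kappa}{c\kappa_t}\Big)^{1/4},\quad
\lambda=\frac{4}{(1-\delta)\rho^2(1-\rho^2)},\quad
\beta=\frac{(1-\rho)^2}{324\lambda^2n^{3/2}},\quad
C_0=\sqrt{\frac{\lambda}{(1-\rho)^3}}.
\end{equation}
The first lemma says that $\omega$ points toward the true support unless $z$ is already accurate.

\begin{Lem}\label{Lem-step}
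Let $p\in[0,1]^n$ with $cp\in P(\F)$, and let $z,\omega$ be given by (F2) and (F3). Then $\omega\ge0$, $\|\omega\|\le1$, and
\begin{equation}\label{step}
(1-\rho)^2\|x-z\|^2\le\rho B\langle\omega,\one_S-p\rangle+\frac{\lambda\|\nu\|^2}{1-\rho}.
\end{equation}
\end{Lem}

\emph{Proof.} The optimality condition of (F2) is $z=p\circ(z+g)$. Hence
\begin{equation}\label{opt}
p_iB\omega_i=g_iz_i=\frac{(1-p_i)z_i^2}{p_i}\ge0,\qquad (1-p_i)B\omega_i=g_i^2,
\end{equation}
so $\omega\ge0$. The minimum in (F2) is at most $\lambda\|y\|^2$. Therefore $\langle g,z\rangle\le\lambda\|y\|^2$ and $\|y-Az\|\le\|y\|$. The columns of $A$ have norm at most $\sqrt2$, so $g_i^2\le2\lambda^2\|y\|^2$. As $\lambda\ge1$, these bounds give $\|\omega\|\le1$.

Put $h=x-z$ and $E=\langle g_{\overline S},z_{\overline S}\rangle+\lambda\|Ah\|^2$. By (\ref{opt}),
$$\sum_{i\notin S}h_i^2/p_i=\langle g_{\overline S},z_{\overline S}\rangle+\|h_{\overline S}\|^2.$$
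Apply Lemma \ref{Lem-key} with $cp$ in place of $p$, and square the result using $(a+b)^2\le a^2/\rho^2+b^2/(1-\rho^2)$. This gives $\|h\|^2\le\rho^2(E+\|h_{\overline S}\|^2)$, and therefore
\begin{equation}\label{hE}
\|h_S\|^2\le\rho^2E,\qquad (1-\rho)\|h\|^2\le E.
\end{equation}
Since $g=\lambda A^T(Ah+\nu)$ and $h_{\overline S}=-z_{\overline S}$, we have
$$E=\langle g_S,h_S\rangle-\lambda\langle\nu,Ah\rangle\le\sqrt E\,\big(\rho\|g_S\|+\sqrt\lambda\,\|\nu\|\big).$$
Thus $E\le\rho\|g_S\|^2+\lambda\|\nu\|^2/(1-\rho)$. By (\ref{opt}) again,
$$B\langle\omega,\one_S-p\rangle=\|g_S\|^2-\langle g_{\overline S},z_{\overline S}\rangle\ge\|g_S\|^2-E.$$
Hence $(1-\rho)E$ is at most the right-hand side of (\ref{step}), and (\ref{hE}) completes the proof. \hfill$\Box$

\vskip 0.1in
\begin{Lem}\label{Lem-FTP}
The output of Algorithm 1 satisfies
$$\|x-\bar z\|\le\frac{\|y\|}{6\sqrt n}+C_0\|\nu\|.$$
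\end{Lem}

\emph{Proof.} By induction, $u\in[0,1]^n$ and $q\in P(\F)$ throughout. Indeed, these properties give $0\le w\le u$ and $0\le cp\le q$. Lemma \ref{Lem-step} then applies, and (F4) preserves both properties.

Consider $\Phi=\|u-\one_S\|^2+\|w\|^2$, noting that $w$ is the positive part of $u-q/c$. Let a prime mark the next iteration. Truncation at one does not increase the distance to $\one_S$, so
$$\|u'-\one_S\|^2-\|u-\one_S\|^2\le2\alpha\langle\beta\omega-w,u-\one_S\rangle+4\alpha^2n.$$
Entrywise, $u'-q'/c\le w+\alpha(\beta\omega-(\one_T-q)/c)$. Hence
$$\|w'\|^2-\|w\|^2\le2\alpha\langle w,\beta\omega-(\one_T-q)/c\rangle+4\alpha^2n/c^2.$$
Because $u=p+w$ and $\langle w,u-q/c\rangle=\|w\|^2$, the two inner products add up to
$$-\beta\langle\omega,\one_S-p\rangle+\big(2\beta\langle\omega,w\rangle-\|w\|^2\big)+\langle w,\one_S-\one_T/c\rangle.$$
The middle term is at most $\beta^2$, and the last is nonpositive by (\ref{oracle}). By the choice of $\alpha$,
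$$\Phi'-\Phi\le-2\alpha\beta\langle\omega,\one_S-p\rangle+4\alpha\beta^2.$$
Initially $\Phi\le n$. Thus the average of $\langle\omega,\one_S-p\rangle$ over the $J$ iterations is at most $2\beta+n/(2\alpha\beta J)\le3\beta$. Averaging (\ref{step}) and using convexity, we obtain
$$\|x-\bar z\|^2\le\frac{3\beta B}{(1-\rho)^2}+C_0^2\|\nu\|^2=\frac{\|y\|^2}{36n}+C_0^2\|\nu\|^2,$$
which implies the assertion. \hfill$\Box$

\vskip 0.1in
We can now prove the recovery guarantee.

\begin{Thm}\label{Thm-A}
Fix an integer $t\ge2$ and constants $c\in(0,1]$ and $\delta\in(0,1)$ with
$$\frac{1+\delta}{1-\delta}<c\,\frac{t^t}{(t-1)^{t-1}}.$$
For $c=1$, this means $\delta<\delta_t^*$. Let $\F$ be any family with a $c$-approximate projection, and suppose that $\delta_t\le\delta$. If $x$ is $\F$-sparse, $y=Ax+\nu$ and $\|\nu\|\le\epsilon$, then the estimates of Algorithm 2 satisfy
$$\|x-\hat x^j\|\le2^{-j}\|y\|+2(C_0+1)\epsilon.$$
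Each round uses $O(n^8)$ projections and least-squares solves. Both $C_0$ and the implied constant depend only on $t,c,\delta$.
\end{Thm}

\emph{Proof.} Let $S\in\F$ contain the support of $x$. Suppose that $x-x^j$ is supported in $S$, as it is for $j=0$. Lemma \ref{Lem-FTP}, applied to the signal $x-x^j$, gives $\|x-\hat x^j\|\le\tau_j$.

In particular $|\bar z_i|\le\tau_j$ for $i\notin S$, so $x-x^{j+1}$ is again supported in $S$. Each of its entries has absolute value at most $2\tau_j$. It follows that
$$\tau_{j+1}\le\frac{2\sqrt{2n}\,\tau_j+\epsilon}{6\sqrt n}+C_0\epsilon\le\frac{\tau_j}2+(C_0+1)\epsilon.$$
The error bound follows by induction from $\tau_0\le\|y\|+C_0\epsilon$. Finally, $J=\lceil2n^2/(c^2\beta^4)\rceil=O(n^8)$. \hfill$\Box$

\vskip 0.1in
\begin{Rem}
For rational data and a polynomial-time projection, the method can be run in polynomial time in the bit model. Use rational parameters with a little slack, and round the entries of $\omega$ down to multiples of $\beta/n$. This changes $3\beta$ to $4\beta$ in the proof of Lemma \ref{Lem-FTP}, which a smaller $\beta$ absorbs. The bit lengths of $u$ and $q$ then grow only linearly with the iteration count. In Algorithm 2, each updated entry of $x^{j+1}$ may be rounded with error $\tau_j$ without affecting the proof.

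If $\nu=0$, Cramer's rule shows that the entries of $x$ have polynomial bit length. Polynomially many rounds therefore reveal the support, and one linear system gives $x$ exactly.
\end{Rem}

\begin{Rem}
Rooted-tree sparsity has an exact polynomial-time projection \cite{CTh}, so $\delta_2<3/5$ or $\delta_3<23/31$, with a fixed margin, suffices for it. If $\F$ consists of the unions of $k$ groups from an arbitrary list of overlapping groups, exact projection is the NP-hard maximum coverage problem. The greedy algorithm gives $c=1-1/e$ \cite{NWF}, and Theorem \ref{Thm-A} gives polynomial-time recovery under $\delta_2\le0.433$, however the groups overlap. A signal that is not $\F$-sparse is covered by applying the theorem to $x_S$, with error $Ax_{\overline S}+\nu$.
\end{Rem}

\section{Optimality of the RIP bound}\label{section3}

In a \emph{product model}, the coordinates are partitioned into blocks, and each block comes with an explicit list of its subsets. A member of $\F$ is a union of one listed set from each block. The exact projection simply takes the heaviest set in each list.

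We show that recovery in these models is hard above $\delta_t^*$. As in Example \ref{Exam}, the vector $\one_S-\one/t$ will lie in the null space. The measurements of $\one_S$ can then be written down without knowing $S$, and we arrange that $S$ encodes the solution of a hard problem. The difficulty is that the RIP must hold against every other vector in the null space as well.

We use two published results. For a prime field $\K$, a function $f:\K^M\to\K$ and a degree bound $D$, consider on each line the largest fraction of points where $f$ agrees with a univariate polynomial of degree at most $D$. Let $\agr(f)$ be the average of this fraction over all lines.

\begin{Lem}\label{Lem-known}
(i) \cite{VV} Suppose that a randomized algorithm, given a Boolean circuit of size $s$ with exactly one satisfying input, finds that input with probability at least $2/3$ in time $2^{(\log s)^{O(1)}}$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.

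(ii) \cite{AS03} There is an absolute constant $C_1\ge3$ with the following property. If $M\ge2$, $D\ge1$, $0<\eta<1$, $|\K|\ge(MD/\eta)^{C_1}$ and $\agr(f)\ge\eta$, then $f$ agrees with some polynomial of total degree at most $D$ on at least a fraction $\eta^{C_1}/C_1$ of $\K^M$.
\end{Lem}

Fix a circuit of NAND gates with at most $2^a$ wires and exactly one satisfying input, where $a$ is large. Put $M=3a+1$ and $D=9a$. Let $\K$ be a prime field with $a^{2C_1+1}\le|\K|\le2a^{2C_1+1}$.

The first step is the usual arithmetization of a circuit (see \cite{ALMSS}), using the linearization operators of \cite{S92}. We give the details because the encoding must be unique.

\begin{Lem}\label{Lem-test}
From the circuit one can construct a test that chooses a uniform $\xi\in\K^M$ and reads a function at $R=O(a)$ points determined by $\xi$, with the following properties. One polynomial $F^*$ of degree at most $D$ always passes, and its values contain the satisfying input in known positions. Every other polynomial of degree at most $D$ passes with probability at most $3D/|\K|$.
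\end{Lem}

\emph{Proof.} Index the wires by $\{0,1\}^a$. To each triple $(i,j,k)$ of indices attach an equation $c_1X_iX_j+c_2X_k+c_3=0$, as follows.
\begin{itemize}
\item For an input $i$, the triple $(i,i,i)$ carries $X_i^2-X_i=0$.
\item For a gate $k$ with inputs $i,j$, the triple $(i,j,k)$ carries $X_iX_j+X_k-1=0$.
\item For the output gate or an unused index $k$, the triple $(k,k,k)$ carries $X_k-1=0$.
\end{itemize}
All other coefficients are zero. This system has exactly one solution over $\K$. Extend $c_1,c_2,c_3$ to multilinear polynomials in $\zeta=(\zeta',\zeta'',\zeta''')\in\K^{3a}$.

Given a polynomial $F$ in $\xi=(\xi_0,\zeta)$, put $F_j(\zeta)=F(j,\zeta)$ and $X(\zeta')=F_0(\zeta',0,0)$. Define $\mathcal{L}_iG=(1-\zeta_i)G|_{\zeta_i=0}+\zeta_iG|_{\zeta_i=1}$. Let $\ell_0,\dots,\ell_M$ be the Lagrange polynomials for the nodes $0,\dots,M$. The test checks the following identities at $\xi$:
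\begin{align*}
&F_0(\zeta)=X(\zeta'),\qquad F_0=\mathcal{L}_iF_0\quad(1\le i\le a),\\
&F_1=c_1X(\zeta')X(\zeta'')+c_2X(\zeta''')+c_3,\\
&F_{i+1}=\mathcal{L}_iF_i\quad(1\le i\le3a),\qquad F_M=0,\qquad F=\sum_{j=0}^M\ell_j(\xi_0)F_j.
\end{align*}
This needs $O(a)$ values of $F$.

Suppose that all these identities hold as polynomials. Then $X$ is multilinear, and $F_1$ vanishes on the Boolean cube because it agrees there with $F_M$. So $X$ is the multilinear extension of the unique solution, and the identities determine $F$ from $X$. Conversely, the polynomial $F^*$ obtained in this way satisfies the identities and has degree at most $5a+M\le D$.

Any other $F$ of degree at most $D$ violates an identity of degree at most $3D$. The Schwartz--Zippel lemma gives the stated probability. \hfill$\Box$

\vskip 0.1in
We next pass a curve through the queried points, as in \cite{ALMSS}. Let $\Gamma_\xi:\K\to\K^M$ be the curve of degree less than $R$ whose values at $1,\dots,R$ are the points read by the test. Fix an integer $d\ge2$, independent of $a$.

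A \emph{block} is a tuple $v=(\xi,u_1,\dots,u_{d+1})\in(\K^M)^{d+2}$. It defines the map
$$v(\tau)=\Gamma_\xi(\tau_0)+\sum_{j=1}^{d+1}\tau_ju_j,\qquad \tau=(\tau_0,\bar\tau)\in\K\times\K^{d+1}.$$
A \emph{label} of $v$ is a polynomial $\sigma(\tau)$, of total degree at most $DR$ and of degree at most $D$ in $\bar\tau$, such that the values $\sigma(1,0),\dots,\sigma(R,0)$ pass the test at $\xi$. The polynomial $F^*(v(\tau))$ is a label. We call it the \emph{true} label, and we call all others \emph{wrong}.

A \emph{probe} consists of points $\tau^1,\dots,\tau^d$ with linearly independent parts $\bar\tau^1,\dots,\bar\tau^d$, together with arbitrary sets $B_1,\dots,B_d\subseteq\K$. A block and a probe determine a \emph{question}
$$z=(z_1,\dots,z_d)\in\mathcal{Z}^d,\qquad z_j=(v(\tau^j),B_j),\qquad \mathcal{Z}=\K^M\times2^\K.$$
The \emph{answer} of a label $\sigma$ is the string $s\in\{0,1\}^d$ with $s_j=1$ exactly when $\sigma(\tau^j)\in B_j$. The answer $s^*(z)$ of the true label depends only on $z$, and its $j$th bit depends only on $z_j$.

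Choose the block and the probe uniformly and independently. By linear independence, $z$ is uniform on $\mathcal{Z}^d$ and independent of $(\xi,\tau^1,\dots,\tau^d)$. For any choice of one label $\sigma_v$ in each block, define
$$\pi(z,s)=\Pr[\,\sigma_v\text{ is wrong and has answer }s\mid z\,].$$
Write $s^{\oplus i}$ for $s$ with its $i$th bit flipped, and $z_{-i}$ for $z$ without its $i$th entry. The next lemma says that wrong labels cannot agree among themselves on a bit.

\begin{Lem}\label{Lem-bias}
Let $a$ be sufficiently large in terms of $d$. For every choice of labels and all $i$, $z_{-i}$ and $s$,
$$\E_{z_i}\,|\pi(z,s)-\pi(z,s^{\oplus i})|\le1/d.$$
\end{Lem}

\emph{Proof.} All probabilities below are conditional on $z_{-i}$. We first show that every $f:\K^M\to\K$ satisfies
\begin{equation}\label{agree}
\Pr[\,\sigma_v\text{ is wrong and }\sigma_v(\tau^i)=f(v(\tau^i))\,]\le1/d^2.
\end{equation}
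Replace $\tau^i$ by an independent uniform $\tau\in\K^{d+2}$. This changes the probability by at most $|\K|^{-2}$.

Let $G$ be any polynomial of degree at most $D$. If a wrong label equals $G(v(\cdot))$, then $G\ne F^*$ and $G$ passes the test at $\xi$. Since $\xi$ is still uniform, Lemma \ref{Lem-test} and the Schwartz--Zippel lemma give
\begin{equation}\label{oneG}
\Pr[\,\sigma_v\text{ is wrong and }\sigma_v(\tau)=G(v(\tau))\,]\le(3D+DR)/|\K|.
\end{equation}

Next take an independent uniform $\tau'$ with $\tau_0'=0$. Except with probability $2/|\K|$, the vectors $\bar\tau$, $\bar\tau'$ and $\bar\tau^j$ $(j\ne i)$ are linearly independent. In that case the line $\theta\mapsto v(\tau+\theta\tau')$ has independent uniform base point and direction. Along it, $\sigma_v(\tau+\theta\tau')$ has degree at most $D$ in $\theta$. Each $\tau+\theta\tau'$ is uniform and independent of $v$. Averaging over $\theta$ therefore shows that every function $f'$ satisfies
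\begin{equation}\label{lines}
\Pr[\,\sigma_v(\tau)=f'(v(\tau))\,]\le\agr(f')+3/|\K|.
\end{equation}

Put $\eta=1/(2d^2)$ and $\eta'=\eta^{C_1}/C_1$. We grow a set $Y\subseteq\K^M$, starting from the empty set. Let $f'$ equal $f$ outside $Y$, and equal a fixed polynomial of degree $D+1$ on $Y$. While $\agr(f')\ge\eta$, Lemma \ref{Lem-known}(ii) supplies a polynomial $G$ of degree at most $D$ that agrees with $f'$ on a fraction $\eta'$ of all points. We then add $\{f=G\}$ to $Y$. The agreement inside the old set $Y$ is at most $(D+1)/|\K|\le\eta'/2$, so the process ends after at most $2/\eta'$ steps.

At the end, $f$ agrees at every point with $f'$ or with one of the chosen polynomials. By (\ref{oneG}) and (\ref{lines}), the left-hand side of (\ref{agree}) is at most
$$\eta+\frac4{|\K|}+\frac2{\eta'}\cdot\frac{3D+DR}{|\K|},$$
which is at most $1/d^2$ for large $a$.

To finish, for $\gamma\in\K^M$ and $r\in\K$, let $\pi_\gamma(r)$ be the probability, given also $v(\tau^i)=\gamma$, that $\sigma_v$ is wrong, has answer bits $s_j$ for $j\ne i$, and satisfies $\sigma_v(\tau^i)=r$. For $z_i=(\gamma,B_i)$, the difference $\pi(z,s)-\pi(z,s^{\oplus i})$ has the form $\sum_r\pm\pi_\gamma(r)$. The signs are determined by $B_i$, and are independent and uniform. Its mean absolute value over $B_i$ is thus at most
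$$\Big(\sum_r\pi_\gamma(r)^2\Big)^{1/2}\le\big(\max_r\pi_\gamma(r)\big)^{1/2}.$$
Let $f(\gamma)$ be a maximizing $r$. Averaging over $\gamma$ and using (\ref{agree}) with Jensen's inequality proves the lemma. \hfill$\Box$

\vskip 0.1in
Let $W$ be the linear space of functions $w:\mathcal{Z}^d\times\{0,1\}^d\to\mathbb{R}$ such that, for every $i$, the sum
$$w_i(z,s)=w(z,s)+w(z,s^{\oplus i})$$
does not depend on $z_i$. Put $\|w\|^2=\E_z\sum_sw(z,s)^2$. The indicator $w^*$ of the event $s=s^*(z)$ belongs to $W$, although $W$ is defined without reference to the solution.

Enforcing consistency through a subspace is an idea used in \cite{GRSW}. For the RIP we need the following estimate on all of $W$, including functions concentrated on very few questions.

\begin{Lem}\label{Lem-W}
Under the assumption of Lemma \ref{Lem-bias}, every choice of labels and every $w\in W$ satisfy
$$\E_z\sum_s\pi(z,s)\,w(z,s)^2\le\frac7d\,\|w\|^2.$$
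\end{Lem}

\emph{Proof.} Let $\Delta_i(z,s)$ be the positive part of $\pi(z,s)-\pi(z,s^{\oplus i})$. Since $\Delta_i\le\pi$ and $w(z,s)=w_i(z,s)-w(z,s^{\oplus i})$,
$$\pi(z,s)w(z,s)^2\le\pi(z,s^{\oplus i})w(z,s)^2+2\pi(z,s)w(z,s^{\oplus i})^2+2\Delta_i(z,s)w_i(z,s)^2.$$
Sum over $s$, and average over $z$ and $i$. Because $\sum_i\pi(z,s^{\oplus i})\le1$, the first two terms contribute at most $3\|w\|^2/d$.

In the last term, $w_i$ depends on neither $z_i$ nor $s_i$. Lemma \ref{Lem-bias} gives $\E_{z_i}\sum_{s_i}\Delta_i\le1/d$, and we have $\E_z\sum_{s_{-i}}w_i^2\le2\|w\|^2$. So this term contributes at most $4\|w\|^2/d$. \hfill$\Box$

\vskip 0.1in
The hardness result follows by representing each label as a set of coordinates, using a biased long code \cite{BGS}.

\begin{Thm}\label{Thm-B}
Fix an integer $t\ge2$ and a constant $\delta\in(\delta_t^*,1)$. Consider inputs consisting of a product model $\F$, a rational matrix $A$ with $\delta_t\le\delta$, and $y=Ax$, where $x\in\{0,1\}^n$ is $\F$-sparse. Suppose that a randomized polynomial-time algorithm returns $x$ with probability at least $2/3$ on every such input. Then every problem in NP has a randomized quasi-polynomial-time algorithm.
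\end{Thm}

\emph{Proof.} Since $\delta>\delta_t^*$, we can fix $d$ so large that
$$\mu:=\frac{1-2t^{3/2}\sqrt{7/d}}{\kappa_t}>\frac{1-\delta}{1+\delta}.$$
The coordinates are the triples consisting of a block, a probe, and a map $b:\{0,1\}^d\to\{1,\dots,t\}$. For each label $\sigma$ of a block, list the set of coordinates of that block at which $b(s)=1$, where $s$ is the answer of $\sigma$ to the probe. These lists define a product model $\F$. Let $S^*$ be the member given by the true labels, and put $x=\one_{S^*}$.

Write $p=1/t$. For $w\in W$, let $h_w$ be the vector whose entry at a coordinate with question $z$ and map $b$ is
$$\sum_sw(z,s)\big(\one[b(s)=1]-p\big).$$
Let $\Pi$ be the orthogonal projector with null space $\{h_w:w\in W\}$. It is a rational matrix. Choose a rational $\chi$ with $(1-\delta)/\mu\le\chi^2\le1+\delta$, and set $A=\chi\Pi$. Since $x=p\one+h_{w^*}$, we have
$$y=Ax=pA\one.$$
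Thus $\F$, $A$ and $y$ can be computed without knowing the solution. For fixed $d$, the numbers of blocks, probes, labels and questions are $2^{a^{O(1)}}$, and so is the time needed.

It remains to verify the RIP. The upper bound is immediate. Let $U$ be a union of $t$ members of $\F$, so that $t$ labels are chosen in each block. Fix $w\in W$, a block and a probe. Abbreviate $w_s=w(z,s)$, and let $\Lambda$ be the set of answers of the $t$ labels. The coordinate lies outside $U$ exactly when $b(s)\ne1$ for all $s\in\Lambda$. Averaging over $b$ gives $\E_bh_w^2=p(1-p)\sum_sw_s^2$ and
\begin{align}
\E_b\big[h_w^2\one_{\overline U}\big]
&=(1-p)^{|\Lambda|}\Big[p^2\Big(\sum_{s\in\Lambda}w_s\Big)^2+p(1-p)\sum_{s\notin\Lambda}w_s^2\Big]\nonumber\\
&\ge p^2(1-p)^t\Big[\sum_sw_s^2-\sum_{s,s'\in\Lambda,\ s\ne s'}|w_sw_{s'}|\Big].\label{outside}
\end{align}
Here we used $|\Lambda|\le t$ and $p\le1-p$.

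Of two distinct answers, at least one comes from a wrong label. Hence the last sum in (\ref{outside}) is at most
$$2\sqrt t\,\Big(\sum_sw_s^2\Big)^{1/2}\sum_{l=1}^t\one[\text{label $l$ is wrong}]\;|w_{s(l)}|,$$
where $s(l)$ is the answer of label $l$. Average over blocks and probes. By the Cauchy--Schwarz inequality and Lemma \ref{Lem-W}, applied to each of the $t$ choices of labels, this average is at most $2t^{3/2}\sqrt{7/d}\,\|w\|^2$. Since $p(1-p)^{t-1}=1/\kappa_t$, we conclude that
$$\|(h_w)_{\overline U}\|^2\ge\mu\|h_w\|^2\qquad\text{for all }w\in W.$$

Let $P_U$ be the coordinate projector onto $U$. The last inequality says that $P_U(I-\Pi)$ has squared operator norm at most $1-\mu$. The same holds for its transpose $(I-\Pi)P_U$. Therefore $\|\Pi u\|^2\ge\mu\|u\|^2$ for every $u$ supported in $U$, and $\delta_t\le\delta$ follows.

The assumed algorithm now returns $x$ in time $2^{a^{O(1)}}$. From $x$ we read the true answer to every question, hence the values of $F^*$, and hence the satisfying input. Lemma \ref{Lem-known}(i) completes the proof. \hfill$\Box$

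\vskip 0.1in
\begin{Rem}
The matrix in this proof is square and singular. To obtain strongly underdetermined instances, append a polynomially larger block whose list consists of singletons, and measure it by a separate low-coherence matrix with few rows.

We have $\delta_t^*<\sqrt{1-1/t}$ for all $t\ge2$. Under the complexity assumption above, the $\ell_1$ bound of \cite{CZ} therefore has no polynomial-time counterpart that is valid for all structured sparsity models. Since $3/5<(\sqrt5-1)/2$, the same assumption shows that the golden-ratio bound, valid for every model at order three, cannot be attained for every model at order two.
\end{Rem}

\section{Conclusions}

For the class of all structured sparsity models with a polynomial-time projection, polynomial-time recovery is possible at every fixed RIP constant below $\delta_t^*$. It is impossible at every fixed constant above $\delta_t^*$, unless NP has randomized quasi-polynomial-time algorithms. The thresholds at orders two, three and four are $3/5$, $23/31$ and $229/283$. Both directions rest on the configuration of Example \ref{Exam}: it is extremal for the null space inequality, and it can be made to encode a hard search problem.

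We have not treated the endpoint $\delta=\delta_t^*$, or shown that the factor $c$ is optimal for approximate projections. It also remains open whether the reduction can be made polynomial, and whether $\delta_t^*$ can be reached at a cost comparable to that of IHT.

\end{document}
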